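# Nearly Correct Types and Learning: A Threshold and a Fragility Result

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how robust observational learning is when every type has almost the same payoffs and an almost correct model of signals, but may be wrong about which types are common. We use the framework of Bohren and Hauser (2017), with a positive share of autarkic agents and symmetric, bounded private signals that have a positive Lipschitz density. Without public signals, small errors leave learning complete when the autarkic share is above an explicit threshold, which always exceeds one half. Below the threshold, errors of size $\delta$ can make every sociable agent learn the wrong state, with worst-case probability between two powers of $\delta$. This refutes part 2 of their Theorem 2. Adding a sufficiently weak Gaussian public signal, we determine the exact worst-case power over all finite type spaces. It is the tail exponent of a random polynomial built from the correctly specified model. Finally, with no public signal and private signals of fixed shape and strength $b\to0$, the error that learning tolerates is only $\exp(-\Theta(1/b))$.

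KEYWORDS: Social learning, model misspecification, robustness, higher-order beliefs

## 1 Introduction

A diner who sees a queue outside a restaurant must decide how much it tells her. The answer depends on who she thinks is standing in it, and on what those people inferred from the people ahead of them. Suppose she knows that all diners have nearly the same tastes and judge restaurants in nearly the same way, and that everyone else knows this too. It then seems unimportant whether she knows how common each kind of diner is.

Bohren and Hauser (2017), henceforth BH, state this conclusion as part 2 of their Theorem 2. In their model, *autarkic* agents act on private signals alone, and *sociable* agents also learn from earlier actions. The theorem asserts that all sociable types almost surely learn the state, provided that models of signals and perceptions of the autarkic share are nearly correct. Beliefs about the composition of the sociable population are unrestricted. If all types have identical payoffs and exactly correct models in these two respects, the assertion is true, since the types differ only in name.

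We determine how much of this conclusion survives when the types differ by $\delta$. Throughout, private signals are symmetric and bounded and have a positive Lipschitz density.

Our first result (Theorem 1) locates the boundary when there is no public signal. There is an explicit $\alpha^*>1/2$ such that learning is robust if the autarkic share exceeds $\alpha^*$, and is not robust if the share is below $\alpha^*$. For the signals in BH's Figure 1, $\alpha^*\approx0.87$. In the counterexample, all actual sociable agents are identical, interpret signals correctly, and know the autarkic share. They believe that the other sociable agents are correctly specified and have a payoff threshold that differs from their own by $\delta$. They become certain of the wrong state with probability at least a power of $\delta$. No type space fails with probability greater than another power of $\delta$.

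Our second result (Theorem 2) closes the gap between these powers when agents also see a sufficiently weak Gaussian public signal. Over all finite type spaces, the largest probability of failure is $\delta^{\kappa+o(1)}$. The exponent $\kappa$ is defined by the one-dimensional belief process of the correctly specified model. Each history generates a polynomial whose $j$th coefficient measures the effect of an error in $j$th-order beliefs about others. The tail of its maximum on the unit circle gives $\kappa$. Type spaces arranged in a cycle approach the bound.

Our third result (Theorem 3) shows that failure need not be rare. With private signals of fixed shape and small strength $b$, and no public signal, the worst-case failure probability tends to zero if $b\log(1/\delta)\to\infty$. It tends to one if $b\log(1/\delta)\to0$. For example, a payoff difference of $e^{-1/\sqrt b}$ can, with probability tending to one, make 99% of sociable agents certain of the same state whichever state is true.

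Bohren (2016) proved robustness with one sociable type. Theorem 3 of BH, and the robustness result for the correct model in Bohren and Hauser (2021), allow several types. These results require accurate perceptions of the type distribution, or of action frequencies when types disagree, and our examples do not contradict them. BH's sufficient conditions for reaching disagreement compare how types update near consensus. Those conditions fail in our examples, where all types update identically and correctly near consensus.

The closest negative result is due to Murooka and Yamamoto (2023, 2025). They show that a small bias can be amplified when players misperceive one another's models, and we owe this economic mechanism to them. In their games the true state itself becomes unstable. Frick, Iijima and Ishii (2020) obtain fragility with a continuum of states, and Frick, Iijima and Ishii (2023) obtain it when learning is slow. Here there are two states, information arrives at a constant rate, and correct learning remains locally stable. Errors can be amplified only before the final herd forms, so the question is how likely they are to grow large in that time.

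Two ideas in the proofs come from other fields. Treating the eigenvalue of a coupling matrix as a complex parameter is standard in the study of synchronization (Pecora and Carroll 1998). Power-law tails for random products go back to Kesten (1973). We prove the estimates that we need directly.

Section 2 describes the model. Section 3 presents Theorems 1 and 2, and Section 4 treats weak signals. The Appendix contains the remaining proofs.

## 2 The Framework

### 2.1 The Model

The state is $\omega\in\{L,R\}$, with a uniform common prior. Agents $t=0,1,\dots$ successively choose publicly observed actions $a_t\in\{L,R\}$. Probabilities are conditional on $\omega=R$ unless we say otherwise.

**Information.** Agents receive conditionally i.i.d. private signals. We identify a signal with its log likelihood ratio $\xi$ in favor of $L$.

**Assumption 1.** *In state $\omega$, $\xi$ has a density $f_\omega$ supported on $[-b,b]$, positive and Lipschitz on that interval, with $f_L(\xi)=e^\xi f_R(\xi)=f_R(-\xi)$.*

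Before agent $t$ acts, an independent public signal arrives. Its log likelihood ratio $\zeta_t$ is normal with variance $\tau^2$, and has mean $-\tau^2/2$ in state $R$ and $\tau^2/2$ in state $L$. The case $\tau=0$ means no public signal and lies within BH's framework. The case $\tau>0$ replaces their binary public signal and is needed only for Theorem 2.

**Types and Payoffs.** Each agent privately draws a type from a finite set, independently across agents. Type $i$ chooses $L$ when her posterior log odds are at least $\theta_i$, the logarithm of the ratio of her two error costs. She has a subjective model of private signals and a subjective distribution over types. As in BH, she knows how each type would behave, and she applies Bayes rule within her model. A type may have zero true probability and exist only in the minds of others.

Autarkic types ignore earlier actions and public signals. Their true share is $\alpha\in(0,1)$. All other types are sociable, have total share $\beta=1-\alpha$, and interpret public signals correctly. Let $\nu$ be the true type distribution conditional on being sociable. Let $P_{ij}$ be the probability that sociable type $i$ assigns to type $j$, conditional on being sociable. Thus $P$ is a stochastic matrix. An *environment* is a type space together with its true distribution.

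**Definition 1.** *An environment is **$\delta$-close** if:*

1. *every type has $|\theta_i|\le\delta$;*
2. *every type's perceived log likelihood ratio of each private signal is within $\delta$ of the truth, and her perceived c.d.f. of $\xi$ in each state is uniformly within $\delta$ of the truth;*
3. *every sociable type's perceived autarkic share is within $\delta$ of $\alpha$.*

*It is **exact** if, in addition, the errors in 2 and 3 are zero and autarkic types have threshold zero.*

Up to constant factors, conditions 2 and 3 are the hypotheses of BH's Theorem 2, part 2. Condition 1 is an extra restriction. The matrix $P$, the distribution $\nu$ and the number of types are unrestricted.

### 2.2 The Individual Decision Problem

Let $x$ be a sociable type's public log odds minus her threshold. If she interprets signals correctly, she chooses $L$ with probability $H_\omega(x)=\Pr_\omega(\xi\ge-x)$. She *herds* on $L$ if $x\ge b$, and on $R$ if $x\le-b$. Put $p=H_L(0)=1-H_R(0)>1/2$.

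The *benchmark* is the correctly specified model with all thresholds zero. Its action probabilities and belief updates are

$$
\psi_\omega(L|x)=\alpha H_\omega(0)+\beta H_\omega(x),\qquad
g_a(x)=\log\frac{\psi_L(a|x)}{\psi_R(a|x)},
$$

where $\psi_\omega(R|x)=1-\psi_\omega(L|x)$. Symmetry gives $g_R(x)=-g_L(-x)$. During a herd, a conforming action moves log odds by $u$ and a contrary action moves them by $v$, where

$$
u=\log\frac{1-\alpha+\alpha p}{1-\alpha p},\qquad v=\log\frac p{1-p},\qquad 0<u<v<b.
$$

For $|x|<b$,

$$
g_L'(x)=\frac{\beta f_R(-x)}{\psi_R(L|x)}\left(e^{-x-g_L(x)}-1\right). \tag{1}
$$

In particular, there is $c_0>0$ with $g_L'\le-c_0$ on $[0,b)$.

### 2.3 Examples

Both examples are exact and have two sociable types, with $\theta_1=0$ and $\theta_2=\delta$.

**Example 1: A Slightly Different Other.** Every actual sociable agent is type 1. Type 1 believes that all sociable agents are type 2. Type 2 believes, correctly, that they are all type 1.

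**Example 2: Mild Pluralistic Ignorance.** Type 1 has true conditional share $\nu_1\in(0,1)$. She believes this share is $\nu_1-\mu$, and type 2 believes it is $\nu_1+\mu$. Each type underestimates her own prevalence by $\mu>0$.

## 3 Learning Dynamics

### 3.1 The Likelihood Ratio

Let $y_t$ be the vector of sociable types' public log odds, net of thresholds, before the period-$t$ public signal. Put $x_t=y_t+\zeta_t\mathbf 1$, and note that $y_0=-\theta$. Define

$$
\Phi_i^a(x)=\log\frac{\sum_jP_{ij}\psi_L(a|x_j)}{\sum_jP_{ij}\psi_R(a|x_j)}.
$$

Vectors carry the supremum norm $\|\cdot\|$. With $\bar f=\max f_R$, set

$$
K=\frac{(e^{2b}-1)\bar f}{\alpha(1-p)},\qquad \bar\delta=\frac{8(1+\bar f)}{\alpha(1-p)}\,\delta .
$$

**Lemma 1.** *Consider a $\delta$-close environment with $\delta<\beta$ and $\bar\delta\le1$.*

1. *We have $\|y_{t+1}-x_t-\Phi^{a_t}(x_t)\|\le\bar\delta$. The true probability of $L$ is within $\bar\delta$ of $\sum_j\nu_j\psi_\omega(L|x_{j,t})$. Both errors vanish in an exact environment. Each action has probability at least $\alpha(1-p)/2$.*
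2. *$u\le\Phi_i^L\le b$ and $-b\le\Phi_i^R\le-u$.*
3. *$\Phi^a$ is $K$-Lipschitz.*
4. *If the distance from $X\in\mathbb R$ to $\{-b,b\}$ exceeds $\|d\|$, then*
$$\Phi^a(X\mathbf 1+d)=g_a(X)\mathbf 1+g_a'(X)Pd+O(\|d\|^2),$$
*uniformly over type spaces.*

Suppose a type assigns probabilities $\Psi_R<\Psi_L$ to action $L$ in the two states, while its true probability is $q$. Her expected update from the action is

$$
q\Phi^L+(1-q)\Phi^R=\int_{\Psi_R}^{\Psi_L}\frac{q-s}{s(1-s)}\,ds=(\Phi^L-\Phi^R)(q-\bar s). \tag{2}
$$

Here $\bar s$ is the mean of $s\in[\Psi_R,\Psi_L]$ under weight $1/(s(1-s))$. It is increasing in both endpoints.

### 3.2 Main Results

Let $\mathrm{Fail}(\delta)$ be the supremum, over $\delta$-close environments, of the probability that some sociable type does not learn the true state $R$. Let $\mathrm{Wrong}(\delta)$ be the supremum of the probability that every sociable type with positive share becomes certain of $L$. Clearly $\mathrm{Wrong}\le\mathrm{Fail}$.

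**The Boundary of Robustness.** Define

$$
\Gamma=(1-\alpha p)v-\alpha p\,u .
$$

This is the expected update of a type who believes that sociable agents herd on $R$ when they actually herd on $L$. It is strictly decreasing in $\alpha$, positive at $\alpha=1/(2p)$, and negative near $\alpha=1$. Let $\alpha^*\in(1/(2p),1)$ be its zero.

**Theorem 1.** *Suppose Assumption 1 holds and $\tau=0$.*

1. *If $\alpha>\alpha^*$, then $\mathrm{Fail}(\delta)=0$ for all small $\delta$.*
2. *If $\alpha<\alpha^*$, there are $0<k_1\le k_2<\infty$ such that, for all small $\delta>0$,*
$$\delta^{k_2}\le\mathrm{Wrong}(\delta)\le\mathrm{Fail}(\delta)\le\delta^{k_1}.$$
*Example 1 satisfies the lower bound.*

Example 1 meets the hypotheses of BH's Theorem 2, part 2, with zero error, so that statement is false. Its proof uses the fact that sociable types act deterministically at limit beliefs. At a disagreement vector, however, they take different actions, and their perceived shares matter.

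**The Exact Rate.** The benchmark belief associated with a history is

$$
Y_0=0,\qquad X_t=Y_t+\zeta_t,\qquad Y_{t+1}=X_t+g_{a_t}(X_t). \tag{3}
$$

For $\tau>0$, define the random polynomials and their largest value by

$$
Z_t(z)=\prod_{s<t}\bigl(1+z\,g_{a_s}'(X_s)\bigr),\qquad W=\sup_{t\ge0}\ \max_{|z|=1}|Z_t(z)| .
$$

The derivatives exist almost surely. Write $\Pr_y$ for the benchmark law started from $Y_0=y$.

**Theorem 2.** *Suppose Assumption 1 holds and $0<\tau^2/2<\Gamma$. The limit*

$$
\kappa=\lim_{w\to\infty}\frac{-\log\Pr_0(W>w)}{\log w}
$$

*exists and lies in $(0,\infty)$. As $\delta\to0$,*

$$
\mathrm{Fail}(\delta)=\delta^{\kappa+o(1)}\qquad\text{and}\qquad\mathrm{Wrong}(\delta)=\delta^{\kappa+o(1)} .
$$

*The exponent is unchanged if we allow only exact environments in which all actual sociable agents have one type, with threshold zero.*

By Lemma 1, a small vector $d$ of deviations from the benchmark evolves approximately into $Z_t(P)d$. A stochastic matrix has its eigenvalues in the unit disk, and long cycles have eigenvalues near every point of the unit circle. This suggests that learning can fail when $W$ reaches $1/\delta$.

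Two difficulties remain. Nonlinear terms move deviations between eigenspaces, and a visible deviation must still be converted into a permanent mistake. The theorem says that neither changes the exponent. It also shows that the worst outcome, in which all actual sociable agents are wrong, has the same exponent as any failure at all.

### 3.3 Proofs of Theorems 1 and 2

Lemmas 2 and 3 give a polynomial upper bound, and Lemmas 4 and 5 give a polynomial lower bound. Lemmas 6–8 identify the exponent.

In any environment, compute (3) along the realized history and put $e_t=\|x_t-X_t\mathbf 1\|$. Define

$$
\gamma=\frac{\alpha^2(2p-1)^2}4,\qquad
\eta_0=\min\left\{b,\ \frac{e^{-\gamma}-e^{-2\gamma}}{(1+\bar f)e^{b/2}}\right\}<\gamma ,
$$

and let $S_0$ be the first time that $e_t>\eta_0$. Call period $t$ *active* if $|X_t|\le2b$. In an inactive period before $S_0$, all types herd on the same action. Hence

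$$
e_{t+1}\le\bigl(1+K\,\mathbb 1\{t\text{ active}\}\bigr)e_t+\bar\delta\qquad(t<S_0). \tag{4}
$$

**Lemma 2.** *If $\bar\delta\le\eta_0$, then $\exp(X_t/2+\gamma t)$, stopped at $S_0$, is a supermartingale. For every integer $T\ge2b/\gamma$, learning fails with probability at most $\Pr(S_0\le T)+e^{-\gamma T/2}$.*

**Lemma 3.** *Let $\tau=0$ and $\bar\delta\le\eta_0$. Put $m=\lceil5b/u\rceil$, $\varrho=(\alpha(1-p)/2)^m(1-e^{-b/2})$ and $k=\varrho/(m\log(1+K))$. Then*
$$\Pr(S_0\le T)\le 3\bigl((T+1)\bar\delta/\eta_0\bigr)^k .$$

Call an exact environment *bipartite* if its sociable types form two groups $A$ and $B$, each type believes that all sociable agents belong to the other group, and all actual sociable agents belong to $A$.

**Lemma 4.** *Suppose $\Gamma>\tau^2/2$. There is $b'>b$ with the following property. In a bipartite environment, from any state with $x_i\ge b'$ on $A$ and $x_i\le-b'$ on $B$, all types in $A$ become certain of $L$ with probability at least $1/2$.*

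**Lemma 5.** *In Example 1 with $\tau=0$, some action history of length $O(\log(1/\delta))$ leads to $x_1\ge b'$ and $x_2\le-b'$.*

*Proof of Theorem 1.* For part 1, first ignore the errors in Lemma 1. Then $q\le1-\alpha p$, $\Psi_R\ge\alpha(1-p)$ and $\Psi_L\ge\alpha p$. At these lower endpoints $\bar s=u/(u+v)$. Therefore $q-\bar s\le\Gamma/(u+v)<0$. Restoring the errors, (2) bounds every type's conditional drift by

$$
\frac{2u\Gamma}{u+v}+(2b+1)\bar\delta .
$$

This is negative for small $\delta$. Increments are bounded, so the strong law for martingales gives $x_{i,t}\to-\infty$ almost surely.

For part 2, apply Lemmas 2 and 3 with $T=\lceil\delta^{-1/2}\rceil$ to get the upper bound. Every action has probability bounded away from zero, so Lemmas 4 and 5 give the lower bound. □

The next three lemmas hold under the hypotheses of Theorem 2, and together they prove it. Put $Q(w)=\sup_y\Pr_y(W>w)$.

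**Lemma 6.** *There is $\kappa\in(0,\infty)$ such that $Q(w)$ and $\Pr_0(W>w)$ both equal $w^{-\kappa+o(1)}$.*

**Lemma 7.** *$\mathrm{Fail}(\delta)\le\delta^{\kappa-o(1)}$.*

**Lemma 8.** *For every $\varepsilon>0$ there is a bipartite type space, with one actual sociable type, that has the following property. For all small $\delta$, one can choose thresholds in $[-\delta,\delta]$, zero for the actual type, so that she becomes certain of $L$ with probability at least $\delta^{\kappa+\varepsilon}$.*

## 4 Application: Weak Signals

**Set-up.** Let $\tau=0$ and fix any $\alpha\in(0,1)$. Fix an even, positive, Lipschitz function $\varphi$ on $[-1,1]$, and let

$$
f_R(\xi)\propto e^{-\xi/2}\varphi(\xi/b),\qquad |\xi|\le b .
$$

Assumption 1 holds. As $b\to0$, both densities are of order $1/b$, and $2p-1$, $u$ and $v$ are of order $b$.

**Asymptotic Learning.** The critical size of the error is exponentially small in $1/b$.

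**Theorem 3.** *In this setting, let $b\to0$ and $0<\delta=\delta(b)<b$.*

1. *If $b\log(1/\delta)\to\infty$, then $\mathrm{Fail}(\delta)\to0$.*
2. *Fix $\nu_1\in(0,1)$ and any sufficiently small $\mu>0$. If $b\log(1/\delta)\to0$, then in Example 2,*
$$\Pr\bigl(x_{1,t}\to+\infty,\ x_{2,t}\to-\infty\mid\omega\bigr)\to1\qquad\text{for both }\omega=L\text{ and }\omega=R .$$

**Intuition and Discussion.** With weak signals, herds form and break about $1/b$ times before one lasts. In Example 2, each break tends to multiply the gap between the types. The more optimistic type attributes too many $L$ actions to pessimists, finds those actions too convincing, and moves further up. The other type does the reverse. About $\log(1/\delta)$ breaks separate them for good, and the sign of the payoff difference decides who believes what.

Errors in type shares alone are tolerated on a much larger scale. In (2), $\bar s-\Psi_R$ is at least of order $b$. Hence, in an exact environment, learning is complete whenever each row of $P$ is within a small multiple of $b$ of $\nu$ in total variation. Polynomial accuracy about the shares of types thus suffices. Without it, the types may need to be exponentially similar.

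## 5 Conclusion

A steady supply of autarkic agents and common knowledge that types are nearly alike do not guarantee correct learning. In the settings studied here, below an explicit autarkic share, the best available guarantee is a polynomially small probability of failure. With weak signals, that guarantee is useful only for exponentially small errors.

We have not treated unbounded private signals or the case $\alpha=\alpha^*$. Without a Gaussian public signal, we bound the failure probability between two powers but do not show that it has a single exponent.

## A Appendix

The letters $c$ and $C$ denote positive constants whose values may change between uses.

### A.1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** A sociable type $j$ chooses $L$ if $\xi\ge-x_j+\delta$ and $R$ if $\xi<-x_j-\delta$. The same holds for an autarkic type with $x_j=-\theta_j$. All true and perceived action probabilities are therefore within $2(1+\bar f)\delta$ of the corresponding mixtures of $\psi_\omega$. These mixtures are at least $\alpha(1-p)$. Taking logarithms gives part 1.

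The likelihood ratio of any signal event is at most $e^b$, so $\Phi_i^L\le b$. Put $\bar H_i=\sum_jP_{ij}H_R(x_j)$. Since $H_L\ge H_R$,

$$
\Phi_i^L(x)\ge\log\frac{\alpha p+\beta\bar H_i}{\alpha(1-p)+\beta\bar H_i}. \tag{5}
$$

The right side is strictly decreasing in $\bar H_i$ and equals $u$ at $\bar H_i=1$. Symmetry completes part 2.

For $|x_j|<b$,

$$
\left|\frac{\partial\Phi_i^a}{\partial x_j}\right|
=\frac{P_{ij}\,\beta f_R(-x_j)\,\bigl|e^{-x_j-\Phi_i^a}-1\bigr|}{\sum_lP_{il}\psi_R(a|x_l)}\le KP_{ij}.
$$

The derivative is zero for $|x_j|>b$. This proves part 3.

Finally, $\psi_\omega(a|\cdot)$ has a Lipschitz derivative on each component of $\mathbb R\setminus\{-b,b\}$. Under the hypothesis of part 4,

$$
\sum_jP_{ij}\psi_\omega(a|X+d_j)=\psi_\omega(a|X)+\psi_\omega'(a|X)(Pd)_i+O(\|d\|^2).
$$

Taking logarithms proves part 4. □

**Proof of Lemma 2.** Call $t$ regular if $e_t\le\eta_0$ or $X_t+e_t\le-b$. Let $S\ge S_0$ be the first irregular time. The distributions $\psi_L(\cdot|X)$ and $\psi_R(\cdot|X)$ have total variation distance at least $\alpha(2p-1)$. Thus

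$$
\sum_a\psi_R(a|X)e^{g_a(X)/2}=\sum_a\sqrt{\psi_L(a|X)\psi_R(a|X)}\le\sqrt{1-\alpha^2(2p-1)^2}\le e^{-2\gamma}.
$$

At a regular time, the true probability of $L$ is within $(1+\bar f)\eta_0$ of $\psi_R(L|X_t)$. By the choice of $\eta_0$, the true conditional mean of $e^{g_{a_t}(X_t)/2}$ is at most $e^{-\gamma}$. Also $\mathbb Ee^{\zeta/2}\le1$. So $\exp(X_t/2+\gamma t)$, stopped at $S$, is a supermartingale with initial mean at most one.

By the maximal inequality, outside an event of probability $e^{-\gamma T/2}$ we have $X_t\le-\gamma t$ for all $T\le t\le S$. Suppose also that $S_0>T$. Whenever $X_t+e_t\le-b$, all types herd on $R$, so $e_{t+1}\le e_t+\bar\delta$. Induction gives

$$
X_t+e_t\le-\gamma t+\eta_0+\bar\delta(t-T)\le-b-(\gamma-\bar\delta)(t-T)\qquad(t\ge T).
$$

Hence $S=\infty$ and every type learns the state. □

**Proof of Lemma 3.** From an active period, $m$ consecutive $R$ actions bring $X$ to $-3b$ or below. By Lemma 2, the probability of another active period before $S_0$ is then at most $e^{-b/2}$. The number $\mathcal N$ of active periods before $S_0$ therefore satisfies $\Pr(\mathcal N>jm)\le(1-\varrho)^j$. It follows that $\Pr(\mathcal N>s)\le3e^{-\varrho s/m}$ for all real $s$. If $S_0\le T$, then (4) gives $\eta_0<(T+1)\bar\delta(1+K)^{\mathcal N}$, and the bound follows. □

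**Proof of Lemma 4.** While $A$ herds on $L$ and $B$ herds on $R$, action $L$ has probability $1-\alpha p$. The coordinates in $A$ have common i.i.d. increments with mean $\Gamma-\tau^2/2>0$. Those in $B$ have common i.i.d. increments with mean $(1-\alpha p)u-\alpha pv-\tau^2/2$. This is negative, because its first two terms equal minus a relative entropy.

By the strong law, the two random walks diverge in opposite directions, and their largest adverse excursions are finite. Choose $b'-b$ to exceed both excursions with probability at least $1/2$. □

**Proof of Lemma 5.** Put $d=x_1-x_2$, initially $\delta<u$. An $L$ action changes $d$ by $g_L(x_2)-g_L(x_1)$. By (1) and $g_L\ge u$, the function $g_L$ is nonincreasing on $[-u,\infty)$. So a bounded number of initial $L$ actions brings $x_2$ into $[b,2b]$ without reducing $d$.

From such a state, perform the following round.

1. Take $L$ actions until $(x_2-b)\bmod v\in[0,u)$. Each adds $u<v$ to both coordinates.
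2. Take $R$ actions until $x_2<b$. Each subtracts $v$ from both coordinates. Now $x_2\in[b-v,b-v+u)\subset(0,b)$.
3. Take $L$ actions until $x_2\ge b$. The first increases $d$ by at least $c_0\min\{d,v-u\}$, and the others do not reduce it.

A round has bounded length and ends with $x_2\in[b,2b]$. Put $n_1=\lceil(2b+b')/u\rceil$. After $O(\log(1/\delta))$ rounds, $d\ge b'+n_1b$. By Lemma 1(2), $n_1$ further $R$ actions give $x_2\le-b'$ and $x_1\ge b'$. □

### A.2 Proofs of Lemmas 6–8

For a polynomial $Z$, write $\|Z\|=\max_{|z|=1}|Z(z)|$. We use two facts about starting points $y,y'\in[-3b,3b]$. First, the supermartingale in Lemma 2 gives

$$
\Pr_y(\text{some }t\ge n\text{ is active})\le Ce^{-\gamma n}. \tag{6}
$$

The same bound holds in a $\delta$-close environment for active periods before $S_0$, counting from any stopping time at which $|Y|\le3b$.

Second, changing $y$ only shifts the mean of the normal variable $X_0$. The resulting likelihood ratio has all moments, uniformly in $y,y'$. By Hölder's inequality, for any event $E$ determined by $(X_t,a_t)_{t\ge0}$ and any $s\in(0,1)$,

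$$
\Pr_{y'}(E)\le C_s\Pr_y(E)^s. \tag{7}
$$

**Proof of Lemma 6.** Let $w,w'\ge1$. When $\|Z_t\|$ first exceeds $w$, it is at most $(1+K)w$. Submultiplicativity of the norm and the Markov property give

$$
Q\bigl((1+K)ww'\bigr)\le Q(w)Q(w').
$$

Thus $s\mapsto-\log Q(e^s/(1+K))$ is monotone and superadditive for $s\ge\log(1+K)$. By Fekete's lemma, $\kappa=\lim-\log Q(w)/\log w$ exists in $[0,\infty]$.

Before the first time that $|X_t|\le b$, every factor of $Z$ equals one. Immediately afterward $|Y|\le2b$. By (7),

$$
\Pr_0(W>w)\le Q(w)\le C_s\Pr_0\bigl(W>w/(1+K)\bigr)^s .
$$

Letting $s\uparrow1$ shows that the two tails have the same exponent.

If no period from $n$ onward is active, then $W\le(1+K)^n$. So (6) gives $\kappa>0$. With probability at least $c^n$, the first $n$ periods all have $X_t\in(0,b)$ and $a_t=L$. In that case $Z_n(-1)\ge(1+c_0)^n$, so $\kappa<\infty$. □

**Proof of Lemma 7.** Fix a large $w$ and put

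$$
n=\lceil\log^2w\rceil,\quad D=3(1+K)(n+1)w+2,\quad T=\lceil\log^2(1/\delta)\rceil,\quad r_0=(T+1)\bar\delta .
$$

Constants in $O_w(\cdot)$ may depend on $w$, but not on $\delta$ or the type space.

*Claim.* There is $\eta\in(0,\eta_0/D)$, depending on $w$, such that the following holds for small $\delta$ and all $r\in[r_0,\eta]$. From a stopping time at which $e_t\le r$, the conditional probability of exceeding $Dr$ by time $T$ is at most $3Q(w)$.

To prove the claim, wait for the next active period. If there is none by time $T$, then (4) keeps $e_t\le2r$. Otherwise, just after that period, $e_t\le3(1+K)r$ and $|Y_t|\le3b$. Restart the clock there and write $d_t=x_t-X_t\mathbf 1$.

For the next $n$ periods, $e_t=O_w(r)$ along every history. The law of these periods is therefore within $O_w(r)$, in total variation, of the benchmark law. Each $X_t$ has a bounded conditional density. So, except with probability $O_w(r)$, its distance from $\pm b$ exceeds $e_t$ throughout. Lemma 1 then gives

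$$
d_t=Z_t(P)d_0+O_w(r^2+\bar\delta)\qquad(t\le n).
$$

Since $\bar\delta\le r/(T+1)$, the remainder is at most $r$ when $\eta$ and $\delta$ are small.

Each coefficient of $Z_t$ is at most $\|Z_t\|$ in absolute value, and $P$ is stochastic. Hence

$$\|Z_t(P)d_0\|\le(n+1)\|Z_t\|\,\|d_0\|.$$

Outside an event of probability $Q(w)+O_w(r)$, we conclude that $e_t\le(D-1)r$ during these $n$ periods. By (6), another active period before $S_0$ has probability at most $Ce^{-\gamma n}$. Without one, $e_t$ grows by at most $r$ in the remaining time. For large $w$, Lemma 6 gives $Ce^{-\gamma n}\le Q(w)$. Taking $\eta$ small proves the claim.

When $e_t$ first exceeds $Dr$, it is at most $D'r$, where $D'=(2+K)D$. Apply the claim successively to $r_0,D'r_0,(D')^2r_0,\dots$. This gives

$$
\Pr(S_0\le T)\le(3Q(w))^{\lfloor\log(\eta/r_0)/\log D'\rfloor}.
$$

Here $r_0=\delta^{1-o(1)}$, and $e^{-\gamma T/2}$ is smaller than every power of $\delta$. By Lemma 2,

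$$
\liminf_{\delta\to0}\frac{\log\mathrm{Fail}(\delta)}{\log\delta}\ge\frac{-\log(3Q(w))}{\log D'} .
$$

Since $D'=w^{1+o(1)}$, the right side tends to $\kappa$ as $w\to\infty$. □

**Proof of Lemma 8.** Fix a large $w$, let $n=\lceil\log^2w\rceil$, and let $N$ be the power of two in $[16n,32n)$.

*Step 1: The type space.* The sociable types are the integers modulo $N$. Let $A$ contain the even types and $B$ the odd types. Only type 0 has positive share. Set

$$
P_{ij}=\Bigl(1-\frac1N\Bigr)\mathbb 1\{j=i+1\}+\frac2{N^2}\,\mathbb 1\{i-j\text{ odd}\}.
$$

The environment is bipartite. The vectors $\chi_z(j)=z^j$, for $z^N=1$, form an orthogonal eigenbasis of $P$. The eigenvalues are $\lambda_{\pm1}=\pm1$, and $\lambda_z=(1-1/N)z$ otherwise.

Let $\Sigma=\{\lambda_z:z\ne1\}$. Every point of the unit circle is within $(2\pi+1)/N<1/(2n)$ of $\Sigma$. Bernstein's inequality states that a polynomial $Z$ of degree at most $n$ satisfies $|Z'|\le n\|Z\|$ on the closed unit disk. Thus $\max_\Sigma|Z_t|\ge\|Z_t\|/2$ for $t\le n$.

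Let $\rho$ be the first time that $\max_\Sigma|Z_t|\ge w/2$. By Lemma 6 and (6), $\Pr_0(\rho\le n)\ge w^{-\kappa-o(1)}$. Since $N=w^{o(1)}$, there is one $z\ne1$ for which

$$
E=\Bigl\{\rho\le n,\ |Z_\rho(\lambda_z)|=\max_\Sigma|Z_\rho|\Bigr\}
$$

has probability at least $w^{-\kappa-o(1)}$. If $z=-1$, restrict $E$ to the more likely sign of $Z_\rho(-1)$. By (7),

$$
q_w:=\inf_{|y|\le3b}\Pr_y(E)\ge w^{-\kappa-o(1)}. \tag{8}
$$

On $E$, the last factor of $Z_\rho$ is not constant. So $|X_{\rho-1}|\le b$ and $|Y_\rho|\le2b$. From now on, constants may depend on $w$.

*Step 2: The thresholds.* Let $\mathcal V$ be the real span of $\operatorname{Re}\chi_z$ and $\operatorname{Im}\chi_z$. Define

$$
h^*(j)=-\operatorname{Re}z^{j-1},\qquad G(y)=\min_{i\in A}y_i-\min_{j\in B}y_j .
$$

Then $h^*\in\mathcal V$ and $h^*(1)=-1$. The order of $z$ is even, so $z^{j-1}\ne1$ for even $j$. Therefore $G(h^*)>0$. Choose the thresholds by

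$$
y_0=-\theta=\tfrac\delta2\bigl(h^*-h^*(0)\mathbf 1\bigr).
$$

They lie in $[-\delta,\delta]$, and $\theta_0=0$.

*Step 3: Amplification.* Write a state as $y=\bar y\mathbf 1+h+\tilde h$, with $h\in\mathcal V$ and $\tilde h$ orthogonal to $\mathcal V$ and $\mathbf 1$. Let $|\cdot|$ be the Euclidean norm. Suppose that $|\bar y|\le3b$, that $|\tilde h|\le|h|$, and that $|h|$ is small.

Restart (3) at $\bar y$. Call the ensuing stage successful if $E$ occurs and Lemma 1(4) applies in every period before $\rho$. As in Lemma 7, success has conditional probability at least $q_w-C|h|\ge q_w/2$. After a success,

$$
y'=Y_\rho\mathbf 1+Z_\rho(P)(h+\tilde h)+O(|h|^2).
$$

The operator $Z_\rho(P)$ preserves the decomposition. It multiplies $|h|$ by exactly $|Z_\rho(\lambda_z)|$ and, by the definition of $E$, multiplies $|\tilde h|$ by no more. Hence

$$
|\bar y'|\le3b,\qquad \frac w3|h|\le|h'|\le C|h|,\qquad\frac{|\tilde h'|}{|h'|}\le\frac{|\tilde h|}{|h|}+C|h| . \tag{9}
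$$

Initially $\tilde h=0$. Fix a small $\eta>0$, independent of $\delta$. Require successes until the first even-numbered stage after which $|h|\ge\eta$. Since $|h|$ grows geometrically, the last terms in (9) sum to at most $C\eta$. The conditions for starting a stage therefore continue to hold. With probability at least

$$
c\,(q_w/2)^{\log(1/\delta)/\log(w/3)}, \tag{10}
$$

we reach a state with $\eta\le|h|\le C\eta$ and $|\tilde h|\le C\eta^2$. The constants $C$ do not depend on $\eta$.

*Step 4: Orientation.* We next reach $G(y)\ge c\eta$, with conditional probability bounded below independently of $\delta$. The function $G$ is Lipschitz, positively homogeneous, and unchanged by adding multiples of $\mathbf 1$. For small $\eta$, it thus suffices to make $h$ nearly a positive multiple of $h^*$.

If $z=-1$, this already holds, because all multipliers had the same sign and their number was even.

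Otherwise, identify $\mathcal V$ with $\mathbb C$. An $L$ action at $X$ multiplies $h$ by $1+\lambda_zg_L'(X)$, up to $O(\eta^2)$. Since $x+g_L(x)$ changes sign on $(-b,0)$, (1) shows that $g_L'$ takes every value in $[-c_0,0]$ on a compact subinterval of $(-b,b)$. As $\lambda_z$ is not real, the available rotations contain a nontrivial interval with endpoint zero, and their multipliers are bounded away from zero.

A fixed number of these rotations can therefore produce any angle. To achieve a fixed accuracy, we require each $X_t$ to lie in a suitable interval of fixed length and each action to be $L$. This has probability bounded below, and $\tilde h$ remains $O(\eta^2)$.

*Step 5: Separation.* Now $G(y)\ge m_0$ for some $m_0\in(0,b)$ independent of $\delta$. Require the public signal to place $\min_Bx$ in $(b-m_0,b-m_0/2)$, and require the action to be $L$.

Every type in $A$ then herds on $L$, so every type in $B$ updates by exactly $u$. Each type in $A$ puts weight at least $2/N^2$ on a type below $b-m_0/2$. By (5), she updates by at least $u+c$, where $c$ does not depend on $\delta$. So every coordinate in $A$ gains at least $c$ on every coordinate in $B$, and the step can be repeated.

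After a bounded number of repetitions, $\min_Ay-\max_By\ge2b'+1$. One more public signal, in an interval of length one, brings the state into the region of Lemma 4. All coordinates remain bounded independently of $\delta$, so this step also has probability bounded below.

Thus type 0 becomes certain of $L$ with probability at least a constant times (10). By (8), the exponent $-\log(q_w/2)/\log(w/3)$ is less than $\kappa+\varepsilon$ for large $w$. □

### A.3 Proof of Theorem 3

Constants in this section do not depend on $b$ or $\delta$.

**Part 1.** The quantities $K$ and $m$ are bounded. Also $k\ge cb$, $\gamma\ge cb^2$, $\eta_0\ge cb^3$ and $\bar\delta\le C\delta/b$. Eventually $\delta\le e^{-1/b}$. Lemmas 2 and 3 with $T=\lceil\delta^{-1/2}\rceil$ then give

$$
\mathrm{Fail}(\delta)\le3\delta^{cb}+\exp(-cb^2\delta^{-1/2})\to0 .
$$

**Part 2.** Put $d=x_1-x_2$. Call a period a *visit* if $x_1\ge-b$ and $x_2\le b$. We work in state $R$, and use of the initial state only that it is a visit with $d=\delta$. Exchanging the states, actions and types then covers state $L$. Call the event $(x_1,x_2)\to(+\infty,-\infty)$ *separation*.

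*Step 1: $1/d$ is a supermartingale.* Suppose $d>0$, and let $\ell\le d$ be the length of $[x_2,x_1]\cap[-b,b]$. If $\ell=0$, then $d$ does not change. Otherwise define

$$
\Psi_\omega(s)=s\psi_\omega(L|x_1)+(1-s)\psi_\omega(L|x_2),\qquad\Delta_\omega=\Psi_\omega'(s).
$$

Both $\Delta_\omega$ are of order $\ell/b$. Let $\phi_a(s)$ be the update after action $a$ of an agent who believes that type 1 has share $s$. Then

$$
\phi_L'=\frac{\Delta_L}{\Psi_L}-\frac{\Delta_R}{\Psi_R},\qquad
\phi_R'=\frac{\Delta_R}{1-\Psi_R}-\frac{\Delta_L}{1-\Psi_L}.
$$

The ratios $\Delta_L/\Delta_R$, $\Psi_L/\Psi_R$ and $(1-\Psi_L)/(1-\Psi_R)$ lie in $[e^{-b},e^b]$, so $|\phi_a'|\le C\ell$. Moreover, since $\Psi_L-\Psi_R\ge\alpha(2p-1)$,

$$
\Psi_R\phi_L'+(1-\Psi_R)\phi_R'=-\frac{\Delta_L(\Psi_L-\Psi_R)}{\Psi_L(1-\Psi_L)}\le-c\ell .
$$

The next gap is $d'=d-\int_{\nu_1-\mu}^{\nu_1+\mu}\phi_a'(s)\,ds$. The true probability of $L$ is $\Psi_R(\nu_1)$, which is within $\mu$ of $\Psi_R(s)$ on the range of integration. For small $\mu$, it follows that

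$$
|d'-d|\le C\mu\ell\le d/2,\qquad\mathbb E[d'-d]\ge c\mu\ell .
$$

In particular, $d$ stays positive. Use $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$, and reduce $\mu$ if necessary. This gives

$$
\mathbb E[1/d']\le\frac1d\Bigl(1-c\mu\frac\ell d\Bigr). \tag{11}
$$

Fix such a $\mu$. Later constants may depend on it.

*Step 2: Visits recur.* From any state with $x_1\ge-2b$, a visit occurs, now or later, with probability at least $1-2b$.

If $x_2>b$, the common increments have negative mean, and a visit occurs almost surely. If $x_1<-b$, both types perceive action probabilities correctly until the next visit. So $e^{x_1}$, stopped at that visit, is a martingale bounded by one, and it tends to zero if there is no visit. A visit therefore has probability at least $e^{-2b}$. Note that $x_1\ge-2b$ in the period after any visit.

*Step 3: The gap grows.* Fix $M\ge1$. Let $S$ be the first time that $d\ge Mb$, and put $U_t=\mathbb 1\{t<S\}/d_t$. By (11), $U$ is a nonnegative supermartingale.

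Call a visit central if $[x_2,x_1]$ meets $[-b+u/2,b-u/2]$. At a central visit before $S$, we have $\ell\ge\min\{d,u/2\}$, so $\ell/d\ge c/M$. At any other visit, Lemma 1(2) shows that one action makes the next period central: $R$ if $x_2>b-u/2$, and $L$ otherwise. This action has probability bounded below and leaves $d'\le3d/2$. Consequently, at every visit $t<S$,

$$
\mathbb E_t[U_{t+2}]\le(1-c/M)U_t .
$$

Let $0=\sigma_0<\sigma_1<\cdots$ be the visit times. Optional stopping gives

$$
\Pr(\sigma_{2n}<S)\le\frac{Mb}\delta(1-c/M)^n .
$$

For $n=\lceil(M/c)\log(M/\delta)\rceil$, this is at most $b$. By Step 2, $\Pr(\sigma_{2n}=\infty)\le4bn$, which tends to zero because $b\log(1/\delta)\to0$. Hence $\Pr(S<\infty)\to1$.

*Step 4: A large gap leads to separation.* While $x_1\ge b$ and $x_2\le-b$, the difference $q-\Psi_R$ equals $\beta\mu$ for type 1 and $-\beta\mu$ for type 2. Meanwhile $\Psi_L-\Psi_R=O(b)$. By (2), the two drifts are at least $cb$ and at most $-cb$, and steps are bounded by $b$.

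Hoeffding's inequality therefore gives $M_1>1$, independent of $b$, with the following property. From $x_1\ge M_1b$ and $x_2\le-M_1b$, with probability at least $1/2$, separation occurs and every later period is a visit.

Fix an integer $n_0$ with $n_0u\ge(M_1+1)b$ for all small $b$, and put $M_0=2M_1+n_0$. Consider a visit with $d\ge M_0b$. If $x_1<M_1b$, then $n_0$ consecutive $L$ actions reach the region above, and each intervening period is a visit. If $x_2>-M_1b$, then $n_0$ consecutive $R$ actions do so. From every such visit, then, separation occurs with visits never interrupted, with probability at least some $c_1>0$.

Let $\pi^*$ be the supremum, over such visits, of the probability that $d$ remains at least $M_0b$ forever but separation fails. If every later period is a visit with $d\ge M_0b$, then separation occurs almost surely, by Lévy's zero–one law. So failure requires an interruption, which has probability at most $1-c_1$. Step 2 and the Markov property give

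$$
\pi^*\le(1-c_1)(2b+\pi^*),\qquad\text{so}\qquad\pi^*\le2b/c_1 .
$$

Finally, take $M>M_0$. The gap changes only at visits, so Step 2 applies at time $S$. By (11) and the maximal inequality, $d$ falls below $M_0b$ after $S$ with probability at most $M_0/M$. The probability that separation fails is therefore at most

$$
\Pr(S=\infty)+\frac{M_0}M+2b+\frac{2b}{c_1}.
$$

Let $b\to0$ and then $M\to\infty$. □
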